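\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tPhi}{\tilde{\Phi}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Optimal variance reduction for non-smooth compositions\\ using smoothing functions}
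\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In this paper, we determine how much variance reduction can accelerate the minimization of a non-smooth convex function of $N$ smooth functions. Examples are averages of hinge losses, the conditional value-at-risk, and the maximal loss. For convex inner functions and any monotone Lipschitz outer function, we propose a smoothing method that reaches accuracy~$\eps$ with $\Ot(N\eps^{-1/3}+\sqrt{N/\eps})$ evaluations of single inner functions and their gradients. This matches the lower bound of Carmon, Jambulapati, Jin, and Sidford for every~$N$, up to logarithmic factors. At high accuracy, the problem is thus no harder than a smooth finite sum, and the price of smoothing disappears. For non-convex inner functions we prove the opposite. Already for an average of hinge or $L_1$ losses, every randomized method needs $\Omega(\min\{N\eps^{-2},\eps^{-4}\})$ evaluations to approach an $\eps$-stationary point. The better of the prox-linear method and the stochastic subgradient method is then optimal, and variance reduction brings no gain.

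\section{Introduction}
Many objectives in machine learning and risk-averse optimization are obtained by passing a large number of smooth functions through a simple function with kinks. We study the finite-sum compositional problem
\begin{equation}\label{p1}
\min_{x\in\R^n}\;\frac1N\sum_{i=1}^N\phi(\psi_i(x))
\end{equation}
and its generalization
\begin{equation}\label{p2}
\min_{x\in\X}\;f(x)=\Phi(\psi(x))+h(x),\qquad \psi=(\psi_1,\dots,\psi_N).
\end{equation}
Each inner function $\psi_i:\R^n\to\R$ has an $L$-Lipschitz gradient. The functions $\phi$, $\Phi$, and $h$ are real-valued and convex but need not be differentiable, and $\X$ is closed and convex. Typical choices in~\eqref{p1} are the hinge loss $\phi(t)=\max\{0,t\}$ and the $L_1$ loss $\phi(t)=|t|$. Problem~\eqref{p2} also covers $\phi(\frac1N\sum_i\psi_i)$, the conditional value-at-risk (CVaR), and $\max_i\psi_i$.

Giovannelli, Tan, and Vicente~\cite{GTV} replace $\phi$ by a smoothing function and run stochastic gradient descent while the smoothing parameter $\mu$ decreases. After $T$ stochastic gradients they obtain an optimality gap of order $T^{-1/4}$ in the convex case, and a squared subgradient norm of order nearly $T^{-2/7}$ in the non-convex case. They leave open how much variance reduction can improve on this. The obstacle is that the smoothed objective has curvature of order $1/\mu$, and the cost of variance-reduced methods grows polynomially with the curvature.

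We address this question in the following model.

\begin{definition}\label{def:query}
A \emph{query} selects an index $i$ and a point $x$ and returns $\psi_i(x)$ and $\nabla\psi_i(x)$. The outer function, $h$, and $\X$ are known. The complexity of a randomized algorithm is its number of queries. Computations with known functions and stored answers are not counted.
\end{definition}

One stochastic gradient for~\eqref{p1} costs one query. One step of the prox-linear method costs $N$ queries.

\subsection{Short review of rates for finite sums}
Let $R$ bound the distance from the initial point to a minimizer, and put $\kappa=LR^2/\eps$. For an average of smooth convex functions, accelerated versions of SVRG~\cite{SVRG} and SAGA~\cite{SAGA} need $\Ot(N+\sqrt{N\kappa})$ queries~\cite{Catalyst,Katyusha}, which is optimal~\cite{WS}. Here $\Ot$ hides logarithmic factors. Without convexity, SPIDER~\cite{SPIDER} finds an $\eps$-stationary point of a smooth average with $\Oc(\min\{N+\sqrt N\eps^{-2},\eps^{-3}\})$ queries.

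With a non-smooth outer function, one can linearize all the inner functions and keep $\Phi$ intact. This is the prox-linear method. It needs $\Oc(N\sqrt\kappa)$ queries in the convex case when accelerated, and $\Oc(N\eps^{-2})$ in the non-convex case~\cite{NesBook,DP}. The stochastic subgradient method for~\eqref{p1} needs $\Oc(\eps^{-2})$ and $\Oc(\eps^{-4})$ queries, respectively~\cite{DD}. The $\eps^{-4}$ lower bound of~\cite{Arj} concerns an unstructured gradient oracle and does not cover~\eqref{p1}. When the average lies inside the outer function, variance-reduced prox-linear methods are analyzed in~\cite{ZX}, and convex nested expectations in~\cite{ZL}.

\subsection{Variance reduction using smoothing techniques}
Smoothing~\cite{Nes05} with $\mu\approx\eps$, followed by accelerated variance reduction, solves convex instances of~\eqref{p1} with $\Ot(N+\sqrt N\,GR/\eps)$ queries, where $G\ge LR$ bounds the gradients of the inner functions~\cite{AZH,Katyusha}. Compared with the prox-linear method, this improves the dependence on $N$ and worsens the dependence on $\eps$.

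The closest earlier work concerns the maximal loss. Carmon, Jambulapati, Jin, and Sidford combined entropic smoothing with acceleration over small balls~\cite{Ball20}. For $G=L=R=1$, they proved the upper bounds $\Ot(N\eps^{-2/3}+\sqrt N\eps^{-1})$ in~\cite{CJJS21} and $\Ot(N\eps^{-1/3}+\eps^{-2})$ in~\cite{CJJS24}. They also proved the lower bound $\Omega(N\eps^{-1/3}+\sqrt{N/\eps})$ in~\cite{CJJS21}. These bounds meet only when $N$ is at least of order $\eps^{-5/3}$. Carmon and Hausler~\cite{CH} extended the first approach to distributionally robust objectives.

\subsection{Finite-sum compositions using smoothing functions---our contribution}
Our main result, Theorem~\ref{thm:convex}, solves~\eqref{p2} with
\begin{equation}\label{main}
\Ot\big(N\kappa^{1/3}+\sqrt{N\kappa}\big)
\end{equation}
queries when the $\psi_i$ are convex and $\Phi$ is monotone and Lipschitz. The bound does not involve $G$. In terms of the number $T$ of queries, the optimality gap is $\Ot(LR^2(N/T^2+N^3/T^3))$. The bound is optimal for the class~\eqref{p2}, and already for the maximal loss, for all $N$ and $\eps$. For the average hinge loss it is optimal when $\kappa\ge N^3$; for smaller $\kappa$ we do not know whether this special case admits a better bound. Table~\ref{tab} compares the results.

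\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Average hinge loss & Maximal loss\\
\midrule
(Stochastic) subgradient & $\eps^{-2}$ & $N\eps^{-2}$\\
Accelerated prox-linear~\cite{NesBook,DP} & $N\eps^{-1/2}$ & $N\eps^{-1/2}$\\
Smoothing, variance reduction~\cite{AZH,CJJS21} & $N+\sqrt N\eps^{-1}$ & $N\eps^{-2/3}+\sqrt N\eps^{-1}$\\
Smoothing, stochastic gradients~\cite{CJJS24} & -- & $N\eps^{-1/3}+\eps^{-2}$\\
Theorem~\ref{thm:convex} & $N\eps^{-1/3}+\sqrt{N/\eps}$ & $N\eps^{-1/3}+\sqrt{N/\eps}$\\
\midrule
Lower bound~\cite{WS,CJJS21} & $N+\sqrt{N/\eps}$ & $N\eps^{-1/3}+\sqrt{N/\eps}$\\
\bottomrule
\end{tabular}
\caption{Queries in the convex case for $G=L=R=1$, up to logarithmic factors.}\label{tab}
\end{table}

The new ingredient is Lemma~\ref{lem:local}. On a ball of radius about $\sqrt{\mu/L}$, it reduces the smoothed problem to logarithmically many smooth finite sums of curvature $L$, each with a known convex term added. The reduction uses the model of sequential quadratic programming for composite problems~\cite{Fletcher}, with exact Taylor remainders in place of Hessians. The radius of the ball is that of~\cite{CJJS24}. The outer loop is the accelerated proximal point method~\cite{Guler}, run with $\mu_k$ proportional to $k^{-3}$.

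Our second result, Theorem~\ref{thm:nonconvex}, shows that convexity is essential. With non-convex inner functions, problem~\eqref{p1} for the hinge or $L_1$ loss has complexity $\Theta(\min\{N\eps^{-2},\eps^{-4}\})$, provided that $N$ is at least logarithmic in $1/\eps$. One scalar kink per term therefore cancels the whole gain of SPIDER.

\section{The entropic smoothing function}\label{sec:smoothing}
We first specify the outer functions that we smooth. The Lipschitz constant below is normalized to one, and any other value can be absorbed into the inner functions.

\begin{assumption}[Outer function]\label{as:outer}
The function $\Phi:\R^N\to\R$ is convex, nondecreasing in each argument, and satisfies $|\Phi(y)-\Phi(y')|\le\|y-y'\|_\infty$.
\end{assumption}

Under this assumption, the domain of the conjugate $\Phi^*$ lies in $\Lambda=\{\lambda\ge0:\sum_i\lambda_i\le1\}$. The entropy $S(\lambda)=\sum_i\lambda_i(1-\log\lambda_i)$ is continuous and strictly concave on $\Lambda$, where $0\le S\le1+\log N$. Following~\cite{Nes05}, define
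\begin{equation}\label{smooth}
\tPhi(y,\mu)=\max_{\lambda\in\Lambda}\;\big\{\ip{\lambda}{y}-\Phi^*(\lambda)+\mu S(\lambda)\big\},\qquad
\tf(x,\mu)=\tPhi(\psi(x),\mu)+h(x).
\end{equation}
The maximizer is unique. Hence $\tPhi(\cdot,\mu)$ is convex and continuously differentiable, and its gradient $\nabla\tPhi(y,\mu)\in\Lambda$ is that maximizer. In particular, $\tPhi(\cdot,\mu)$ again satisfies Assumption~\ref{as:outer}. Moreover, $\tf$ is nondecreasing in $\mu$ and
\begin{equation}\label{accuracy}
f(x)\;\le\;\tf(x,\mu)\;\le\;f(x)+\mu(1+\log N).
\end{equation}

We will need two inequalities in which the curvature of $\tPhi$ is weighted by its gradient. Square roots of vectors are taken componentwise.

\begin{proposition}\label{prop:smooth}
Let $\lambda=\nabla\tPhi(y,\mu)$ and $\lambda'=\nabla\tPhi(y',\mu)$, and let $d\in\R^N$ be nonnegative. Then
\begin{align}
\tPhi(y',\mu)&\;\ge\;\tPhi(y,\mu)+\ip{\lambda}{y'-y}+\mu\|\sqrt{\lambda'}-\sqrt\lambda\|^2,\label{lower}\\
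\tPhi(y-d,\mu)&\;\le\;\tPhi(y,\mu)-\ip{\lambda}{d}+\frac1{2\mu}\sum_i\lambda_id_i^2.\label{upper}
\end{align}
\end{proposition}
\begin{proof}
Let $Q_y$ be the function maximized in~\eqref{smooth}, and let $\KL(w,\lambda)=\sum_i(w_i\log(w_i/\lambda_i)-w_i+\lambda_i)\in[0,\infty]$. Take $w$ in the domain of $\Phi^*$ and put $\lambda_t=(1-t)\lambda+tw$. Since $Q_y-\mu S$ is concave,
\[
Q_y(\lambda)\ge Q_y(\lambda_t)\ge(1-t)Q_y(\lambda)+tQ_y(w)+\mu\big[S(\lambda_t)-(1-t)S(\lambda)-tS(w)\big].
\]
Dividing by $t$ and letting $t\downarrow0$ gives
\begin{equation}\label{KL}
Q_y(w)\le\tPhi(y,\mu)-\mu\KL(w,\lambda).
\end{equation}
From $\log s\le s-1$ we get $a\log(a/b)\ge2a-2\sqrt{ab}$, and so $\KL(w,\lambda)\ge\|\sqrt w-\sqrt\lambda\|^2$. Applying~\eqref{KL} at $y'$ with $w=\lambda$ proves~\eqref{lower}, because $Q_{y'}(\lambda)=\tPhi(y,\mu)+\ip{\lambda}{y'-y}$. Inequality~\eqref{KL} also gives
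\[
\tPhi(y-d,\mu)-\tPhi(y,\mu)\le\sup_{w\ge0}\{-\ip wd-\mu\KL(w,\lambda)\}=\mu\sum_i\lambda_i(e^{-d_i/\mu}-1).
\]
Now~\eqref{upper} follows from $e^{-s}\le1-s+s^2/2$ for $s\ge0$.
\end{proof}

\section{The smoothing variance-reduced method}\label{sec:method}
\subsection{Algorithm and assumptions}
Besides Assumption~\ref{as:outer}, this section uses the following conditions. Together they make $f$ and $\tf(\cdot,\mu)$ convex.

\begin{assumption}[Inner functions and initial point]\label{as:inner}
Each $\psi_i$ is convex on $\R^n$ with an $L$-Lipschitz gradient. Problem~\eqref{p2} has a minimizer $x_*$, and we are given $x_0\in\X$ and $R>0$ with $\|x_0-x_*\|\le R$.
\end{assumption}

Let $D(u,x)\in\R^N$ be the vector of Taylor remainders
\[
D_i(u,x)=\psi_i(u)-\psi_i(x)-\ip{\nabla\psi_i(x)}{u-x}.
\]
Thus $\psi(u)-D(u,x)$ is the linearization of $\psi$ at $x$. By~\cite[Theorem~2.1.5]{NesBook},
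\begin{equation}\label{coco}
\frac1{2L}\|\nabla\psi_i(u)-\nabla\psi_i(x)\|^2\;\le\;D_i(u,x)\;\le\;\frac L2\|u-x\|^2 .
\end{equation}

The basic task of the method is to minimize a proximal function
\begin{equation}\label{P}
P(u)=\tPhi(\psi(u),\mu)+\rho(u),\qquad \rho(u)=h(u)+\frac\sigma2\|u-z\|^2,
\end{equation}
over the part of $\X$ in a small closed ball $\Ball(c,r)$. Given a point $x$ and weights $w\in\Lambda$, we use the convex model
\begin{equation}\label{model}
M_{x,w}(u)=\tPhi\big(\psi(u)-D(u,x),\mu\big)+\rho(u)+\sum_{i=1}^Nw_iD_i(u,x).
\end{equation}
The first term carries the curvature $1/\mu$, and it is known after $N$ queries at $x$. The last term needs further queries, but its curvature is at most $L$. Algorithm~\ref{alg:local} updates $x$ and $w$ together.

\begin{algorithm}[H]
\caption{Minimization of $P$ on a ball}\label{alg:local}
\textbf{Input:} $c\in\X$, $z\in\R^n$, $\sigma\in(0,L]$, $\mu>0$, and $\zeta\in(0,\mu]$.\\
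Set $r=\sqrt{\mu/(200L)}$, $\Y=\X\cap\Ball(c,r)$, $\zeta'=\sigma\zeta/(26L)$, $J=2+\lceil\log_2(\mu/\zeta')\rceil$, $x=c$, $w=0$.\\
\textbf{For $j=1,\dots,J$ do}\\
\hspace*{1em}\textbf{Step 1.} Query all the inner functions at $x$.\\
\hspace*{1em}\textbf{Step 2.} Find $x^+\in\Y$ with $M_{x,w}(x^+)\le\min_\Y M_{x,w}+\zeta'$, using Lemma~\ref{lem:vr}.\\
\hspace*{1em}\textbf{Step 3.} Set $w^+=\nabla\tPhi(\psi(x^+)-D(x^+,x),\mu)$ and replace $(x,w)$ by $(x^+,w^+)$.\\
\textbf{End do.} Return $x$.
\end{algorithm}

The full method runs for $K$ iterations. Put $\ell=(1+\log N)(1+\log K)$ and $a_k=k^3-(k-1)^3$, and define
\begin{equation}\label{params}
\mu_k=\frac{LR^2}{\ell k^3},\qquad r_k^2=\frac{\mu_k}{200L},\qquad \tau_k=\frac{a_k}{k^3},\qquad \sigma_k=\frac{L}{k^3\tau_k^2},\qquad \zeta=\frac{LR^2}{10^{12}\ell^2K^7}.
\end{equation}
Since $k^2\le a_k\le3k^2$, we have $\tau_k\le\min\{1,3/k\}$ and $L/(9k)\le\sigma_k\le L/k$. We write $\Pi_\X$ for the projection onto $\X$.

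\begin{algorithm}[H]
\caption{Smoothing variance-reduced (SVR) method}\label{alg:main}
\textbf{Input:} $x_0$, $R$, and $K$. Set $v_0=x_0$.\\
\textbf{For $k=1,\dots,K$ do}\\
\hspace*{1em}\textbf{Step 1.} Set $z_k=(1-\tau_k)x_{k-1}+\tau_kv_{k-1}$ and $c=\Pi_\X(z_k)$.\\
\hspace*{1em}\textbf{Step 2.} Let $c^+$ be the output of Algorithm~\ref{alg:local} for $(c,z_k,\sigma_k,\mu_k,\zeta)$.\\
\hspace*{5em}If $\|c^+-c\|>r_k/2$, set $c=c^+$ and repeat this step.\\
\hspace*{1em}\textbf{Step 3.} Set $x_k=c^+$ and $v_k=v_{k-1}+(x_k-z_k)/\tau_k$.\\
\textbf{End do.} Return $x_K$.
\end{algorithm}

\subsection{Rate in the convex case}
Variance reduction enters through the following result of Allen-Zhu~\cite[Theorem~2.1]{Katyusha}. Consider an average of $N'$ convex functions with $L'$-Lipschitz gradients, plus a closed $\sigma$-strongly convex function whose proximal map is available. From a point with optimality gap at most $\Delta_0$, the Katyusha method reaches an expected gap $\eps'\le\Delta_0/2$ with $\Oc((N'+\sqrt{N'L'/\sigma})\log(\Delta_0/\eps'))$ component gradients.

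\begin{lemma}[Cost of one model]\label{lem:vr}
For any $\delta'\in(0,1)$, Steps~1 and~2 of Algorithm~\ref{alg:local} can be carried out with failure probability at most $\delta'$ using $\Oc((N+\sqrt{NL/\sigma})\log(\mu/(\zeta'\delta')))$ queries.
\end{lemma}
\begin{proof}
Split each nonzero term $w_iD_i(\cdot,x)$ into $\lceil Nw_i\rceil$ equal parts. There are at most $2N$ parts, each with an $(L/N)$-Lipschitz gradient. After padding with zeros, the last term of~\eqref{model} is therefore an average of $2N$ convex functions with $2L$-Lipschitz gradients. Each of their gradients costs one query.

The rest of~\eqref{model}, together with the indicator function of $\Y$, is $\sigma$-strongly convex and known, so its proximal map costs no queries. Start from its minimizer. The initial gap is at most $\mu$, since the last term of~\eqref{model} lies in $[0,2Lr^2]$ on $\Y$. Apply the result above with $\eps'=\zeta'\delta'$ and use Markov's inequality.
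\end{proof}

The next lemma is the core of the analysis. It shows that Algorithm~\ref{alg:local} contracts at a rate that does not depend on $L/\sigma$, on $\mu$, or on the size of the gradients.

\begin{lemma}[Convergence on a ball]\label{lem:local}
Under Assumptions~\ref{as:outer} and~\ref{as:inner}, if every execution of its Step~2 succeeds, Algorithm~\ref{alg:local} returns $x\in\Y$ with $P(x)\le\min_\Y P+\zeta$.
\end{lemma}
\begin{proof}
Let $\bar x$ minimize $P$ on $\Y$, and let $\bar\lambda=\nabla\tPhi(\psi(\bar x),\mu)$. For the current pair $(x,w)$ define
\[
a=\mu\|\sqrt w-\sqrt{\bar\lambda}\|^2,\qquad b=\ip{\bar\lambda}{D(x,\bar x)},\qquad E=a+b+\frac\sigma2\|x-\bar x\|^2.
\]
Define $a^+$, $b^+$, and $E^+$ in the same way for $(x^+,w^+)$. Write $M=M_{x,w}$ and $d=D(\bar x,x)\ge0$.

We first bound $M(x^+)$ from below. Optimality of $\bar x$ and strong convexity of $\rho$ give
\[
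\sum_i\bar\lambda_i\ip{\nabla\psi_i(\bar x)}{x^+-\bar x}+\rho(x^+)-\rho(\bar x)\ge\frac\sigma2\|x^+-\bar x\|^2,
\]
which is the same as
\[
\ip{\bar\lambda}{\psi(x^+)-\psi(\bar x)}+\rho(x^+)-\rho(\bar x)\ge b^++\frac\sigma2\|x^+-\bar x\|^2 .
\]
Combine this with~\eqref{lower} for $y=\psi(\bar x)$ and $y'=\psi(x^+)-D(x^+,x)$. The result is
\[
M(x^+)\ge P(\bar x)+E^++\ip{w-\bar\lambda}{D(x^+,x)}.
\]
On the other hand,~\eqref{upper} gives
\[
M(\bar x)\le P(\bar x)+\ip{w-\bar\lambda}{d}+\frac1{2\mu}\sum_i\bar\lambda_id_i^2 .
\]
Since $M(x^+)\le M(\bar x)+\zeta'$, we conclude that
\begin{equation}\label{key}
E^+\le\zeta'+\ip{\bar\lambda-w}{e}+\frac1{2\mu}\sum_i\bar\lambda_id_i^2,\qquad\text{where } e=D(x^+,x)-d.
\end{equation}

We now estimate the last two terms. Put $\Theta=2Lr^2=\mu/100$ and $g_i=\nabla\psi_i(\bar x)-\nabla\psi_i(x)$. The set $\Y$ has diameter at most $2r$, so~\eqref{coco} shows that for all $u,u'\in\Y$,
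\[
0\le D_i(u,u')\le\Theta,\qquad \ip{g_i}{u-u'}^2\le4\Theta D_i(x,\bar x).
\]
Directly from the definitions, $d_i+D_i(x,\bar x)=\ip{g_i}{\bar x-x}$ and $e_i=D_i(x^+,\bar x)+\ip{g_i}{x^+-\bar x}$. Hence
\[
|e_i|\le\Theta,\qquad \sum_i\bar\lambda_id_i^2\le4\Theta b,\qquad \sum_i\bar\lambda_ie_i^2\le\Theta(2b^++8b).
\]
With $s=\sqrt w-\sqrt{\bar\lambda}$ we have $|w_i-\bar\lambda_i|\le s_i^2+2|s_i|\sqrt{\bar\lambda_i}$. The Cauchy--Schwarz inequality then gives
\[
\ip{\bar\lambda-w}{e}\le\frac a{100}+\frac2{10}\sqrt{a(2b^++8b)}\le\frac a{100}+\frac1{10}\Big(4a+\frac{b^+}2+2b\Big).
\]
Substituting in~\eqref{key} yields $E^+\le\zeta'+0.41a+0.22b+0.05b^+$, and therefore
\[
E^+\le\tfrac12E+2\zeta'.
\]
Initially $E\le\mu+\Theta+\sigma r^2/2\le2\mu$. After $j$ iterations, $E\le2^{1-j}\mu+4\zeta'$. In the last iteration, both $E$ and $E^+$ are thus at most $5\zeta'$.

It remains to pass to function values. Since $\tPhi(\cdot,\mu)$ satisfies Assumption~\ref{as:outer} and $w\in\Lambda$, we have $P(x^+)\le M(x^+)+\|D(x^+,x)\|_\infty$ and $M(\bar x)\le P(\bar x)+\|d\|_\infty$. In the last iteration, this gives
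\[
P(x^+)-P(\bar x)\le\zeta'+\frac L2\|x^+-x\|^2+\frac L2\|x-\bar x\|^2\le\zeta'+\frac L\sigma(2E^++3E)\le\frac{26L}{\sigma}\zeta'=\zeta.\qedhere
\]
\end{proof}

We can now state the main result. Let $\bar J=\Oc(\log(2\ell K))$ be the largest value of $J$ produced by the parameters~\eqref{params}.

\begin{theorem}[Rate in the convex case]\label{thm:convex}
Let Assumptions~\ref{as:outer} and~\ref{as:inner} hold, and let $\delta\in(0,1)$. Run the SVR method, using Lemma~\ref{lem:vr} with $\delta'=\delta/(3\cdot10^6\ell K\bar J)$. Then, with probability at least $1-\delta$,
\[
f(x_K)-f(x_*)\;\le\;\frac{11LR^2}{K^3},
\]
and the number of queries is $\Oc\big((NK+\sqrt N K^{3/2})\log^4(2NK/\delta)\big)$. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Let $P_k$ be the function~\eqref{P} for $(z_k,\sigma_k,\mu_k)$, and let $p_k$ be its minimizer on $\X$. We first analyze the outer iteration for arbitrary points $x_k\in\X$ that satisfy
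\begin{equation}\label{inexact}
P_k(x_k)\le P_k(p_k)+\zeta .
\end{equation}
Put $\Delta_k=\tf(x_k,\mu_k)-f(x_*)\ge0$ and $\hat v_k=v_{k-1}+(p_k-z_k)/\tau_k$. Define $W_0=\frac L2\|x_0-x_*\|^2$ and
\[
W_k=k^3\Delta_k+\frac L2\|v_k-x_*\|^2+\frac L2\sum_{j=1}^k\|v_j-v_{j-1}\|^2 .
\]
The point $u=(1-\tau_k)x_{k-1}+\tau_kx_*$ lies in $\X$. By strong convexity and~\eqref{inexact},
\[
P_k(x_k)+\frac{\sigma_k}2\|u-p_k\|^2\le P_k(u)+\zeta.
\]
Here $u-z_k=\tau_k(x_*-v_{k-1})$ and $u-p_k=\tau_k(x_*-\hat v_k)$. Convexity, monotonicity in $\mu$, and~\eqref{accuracy} give
\[
\tf(u,\mu_k)-f(x_*)\le(1-\tau_k)\Delta_{k-1}+\tau_k\mu_k(1+\log N),
\]
where the first term is absent for $k=1$. Multiplying by $k^3$ and using $k^3\sigma_k\tau_k^2=L$, we obtain
\begin{multline*}
k^3\Delta_k+\frac L2\|v_k-v_{k-1}\|^2+\frac L2\|\hat v_k-x_*\|^2\\
\le(k-1)^3\Delta_{k-1}+\frac L2\|v_{k-1}-x_*\|^2+a_k\mu_k(1+\log N)+k^3\zeta.
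\end{multline*}
By~\eqref{inexact}, $\frac L2\|v_k-\hat v_k\|^2=\frac12k^3\sigma_k\|x_k-p_k\|^2\le k^3\zeta$. Young's inequality with parameter $1/K$ then gives
\[
W_k\le\Big(1+\frac1K\Big)\big(W_{k-1}+a_k\mu_k(1+\log N)+(K+1)k^3\zeta\big).
\]
We have $\sum_{k\le K}a_k\mu_k(1+\log N)\le3LR^2$ and $(K+1)K^4\zeta\le LR^2/2$. Therefore
\begin{equation}\label{W}
W_k\le4\exp(1)LR^2\le11LR^2\qquad(k\le K).
\end{equation}
It follows that $\sum_{j\le k}\|\hat v_j-v_{j-1}\|^2\le44R^2+4K^4\zeta/L\le45R^2$. Since $p_j-z_j=\tau_j(\hat v_j-v_{j-1})$,
\begin{equation}\label{steps}
\|p_k-z_k\|\le7R,\qquad\sum_{j=1}^kj^2\|p_j-z_j\|^2\le405R^2 .
\end{equation}
These two inequalities do not involve $x_k$, which could be taken equal to $p_k$. They therefore hold as soon as $x_1,\dots,x_{k-1}$ satisfy~\eqref{inexact}.

Next, suppose that all calls of Lemma~\ref{lem:vr} succeed. We show by induction on $k$ that Step~2 of Algorithm~\ref{alg:main} terminates with~\eqref{inexact}. Let $\bar c$ minimize $P_k$ on $\X\cap\Ball(c,r_k)$. By Lemma~\ref{lem:local} and~\eqref{params},
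\[
\|c^+-\bar c\|\le\eta:=\sqrt{2\zeta/\sigma_k}\le\frac{r_k^2}{480R}\le\frac{r_k}4 .
\]
If $\|c^+-c\|\le r_k/2$, then $\bar c$ is interior to the ball. Hence $\bar c=p_k$, and~\eqref{inexact} holds.

Otherwise $\|\bar c-c\|\ge r_k/4$. We claim that $\ip{\bar c-c}{p_k-\bar c}\ge0$. This is clear if $\bar c=p_k$. If not, $P_k$ is smaller than $P_k(\bar c)$ on the segment $(\bar c,p_k]$, so this segment lies outside the ball, which proves the claim. Consequently $\|\bar c-p_k\|^2\le\|c-p_k\|^2-r_k^2/16$. As long as $\|c-p_k\|\le7R$, we get
\[
\|c^+-p_k\|^2\le\|c-p_k\|^2-\frac{r_k^2}{16}+15R\eta\le\|c-p_k\|^2-\frac{r_k^2}{32}.
\]
At the start, $\|c-p_k\|\le\|z_k-p_k\|\le7R$ by~\eqref{steps}. Step~2 is therefore executed at most $1+32\|p_k-z_k\|^2/r_k^2$ times, which completes the induction. By~\eqref{steps}, the total number of calls of Algorithm~\ref{alg:local} is at most
\[
K+\frac{6400\,\ell}{R^2}\sum_{k=1}^Kk^3\|p_k-z_k\|^2\le3\cdot10^6\,\ell K .
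\]

Finally, the first $3\cdot10^6\ell K\bar J$ calls of Lemma~\ref{lem:vr} all succeed with probability at least $1-\delta$, and in that case there are no further calls. Since $L/\sigma_k\le9K$, each costs $\Oc((N+\sqrt{NK})\log(2\ell K/\delta))$ queries. This proves the query bound. The bound on $f(x_K)$ follows from~\eqref{W} and~\eqref{accuracy}.
\end{proof}

Two published lower bounds apply when $\X=\Ball(0,R)$, queries are made in $\X$ (as ours are), the dimension is large, and $\kappa=LR^2/\eps$ exceeds an absolute constant. For every randomized algorithm, there are convex functions $\psi_i$ with $L$-Lipschitz gradients on which reaching accuracy $\eps$ takes $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$ queries for $\max_i\psi_i$~\cite{CJJS21}. There are also such functions on which it takes $\Omega(N+\sqrt{N\kappa})$ queries for $\frac1N\sum_i\psi_i$~\cite{WS}.

\begin{corollary}[Optimal complexity]\label{cor:opt}
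For $\kappa$ above an absolute constant, the complexity of~\eqref{p2} under Assumptions~\ref{as:outer} and~\ref{as:inner} is $N\kappa^{1/3}+\sqrt{N\kappa}$, up to logarithmic factors. The same holds for the maximal loss alone. For the average hinge loss and $\kappa\ge N^3$, the complexity is $\sqrt{N\kappa}$, up to logarithmic factors.
\end{corollary}
\begin{proof}
Take $K=\lceil(11\kappa)^{1/3}\rceil$ in Theorem~\ref{thm:convex}, and compare with the first lower bound. For the last claim, $N\kappa^{1/3}\le\sqrt{N\kappa}$ when $\kappa\ge N^3$. The second lower bound applies to the hinge loss, because adding a large constant makes every $\psi_i$ positive on $\X$.
\end{proof}

The strongly convex case follows by restarts and is given in Appendix~\ref{app}.

\section{Case of non-convex inner functions}\label{sec:nonconvex}
We now return to~\eqref{p1} with the hinge or $L_1$ loss and drop the convexity of the inner functions. Let $\partial f$ be the Clarke subdifferential. As in~\cite{DP,DD}, we call $x$ \emph{nearly $\eps$-stationary} if some $x'$ satisfies $\|x-x'\|\le\eps/L$ and $\dist(0,\partial f(x'))\le\eps$.

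Like the instances of~\cite{CDHS,Arj}, our hard instance is a chain whose links must be found in order. Here each link is opened by a secret vector of $m$ signs, and a query discloses only one sign. The kinks force an auxiliary variable $y$ to copy the current signs. The same variable is reused for all links.

Fix integers $K,m\ge1$ and put $n_0=16mK^2$. The variable is $x=(u_1,\dots,u_K,y)\in(\R^{n_0})^K\times\R^m$. The \emph{secret} consists of standard basis vectors $e_1,\dots,e_K$ of $\R^{n_0}$, not necessarily distinct, and sign vectors $s^1,\dots,s^K\in\{-1,1\}^m$. Set $s^{K+1}=0$. We call the secret \emph{admissible} if $|\ip{s^t}{s^k}|\le m/32$ for all $t\ne k$.

Fix once and for all $C^\infty$ functions $\chi,\omega,\gamma:\R\to[0,1]$ such that:
\begin{itemize}
\item $\chi=1$ on $(-\infty,1/8]$ and $\chi=0$ on $[1/4,\infty)$;
\item $\omega$ is nondecreasing, $\omega=0$ on $(-\infty,1/16]$, $\omega=1$ on $[1/2,\infty)$, and $\omega'\ge1$ on $[1/8,1/4]$;
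\item $\gamma=0$ on $(-\infty,1/4]$ and $\gamma=1$ on $[1/2,\infty)$.
\end{itemize}
Let $A=4(1+32\|\gamma'\|_\infty)$, $B=2+2A\|\chi'\|_\infty$, and $\nu(u)=\sqrt{1+\|u\|^2}$. Write $d_t=\|u_t-e_t\|$, $\chi_t=\chi(d_t)$, and $\chi_0=1$. Define
\begin{gather*}
q(x)=\sum_{t=0}^K\Big(\chi_t\prod_{k=t+1}^K(1-\chi_k)\Big)s^{t+1},\qquad
c_t(y)=\frac1m\sum_{i=1}^ms^t_i\sin(\sqrt m\,y_i),\\
H(x)=\sum_{t=1}^K\Big[\nu(u_t)+\gamma(c_t(y))\big(\nu(u_t-e_t)-\nu(u_t)\big)+B\,\omega(d_t)\Big],\\
b_i(x)=\sqrt m\,y_i-q_i(x),\qquad F(x)=H(x)+\frac Am\sum_{i=1}^m|b_i(x)| .
\end{gather*}
Note that $H\ge0$ and $F(0)=(1+B)K+A$.

\subsection{About smoothness}
The first property is that the curvature does not grow with $K$ or $m$.

\begin{proposition}\label{prop:curv}
There is an absolute constant $C_1\ge1$ such that, for every admissible secret, the functions $H$ and $b_i$ have Hessians of norm at most $C_1$ and gradients of norm at most $C_1(\sqrt m+\sqrt K)$.
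\end{proposition}
\begin{proof}
The functions $\chi_t$, $\omega(d_t)$, $\nu$, and $c_t$ have gradients and Hessians bounded by absolute constants. Since $\chi_t\ge0$ has a bounded Hessian, $\|\nabla\chi_t\|^2\le C\chi_t$ for an absolute $C$.

Consider independent trials $1,\dots,K$ with success probabilities $\chi_1,\dots,\chi_K$. Then $q_i$ is the expectation of $s_i^{t+1}$, where $t$ is the last success, or $0$ if there is none. It is affine in each $\chi_k$, and trial $k$ matters only if all later trials fail. Hence, for $k<l$,
\begin{equation}\label{dq}
\Big|\frac{\partial q_i}{\partial\chi_k}\Big|\le2\pi_k,\qquad
\Big|\frac{\partial^2q_i}{\partial\chi_k\partial\chi_l}\Big|\le2\pi_{kl},
\end{equation}
where $\pi_k=\prod_{j>k}(1-\chi_j)$ and $\pi_{kl}=\prod_{j>k,\,j\ne l}(1-\chi_j)$. The sums $\sum_k\chi_k\pi_k$ and $\sum_{k<l}\chi_k\chi_l\pi_{kl}$ are the probabilities of at least one and at least two successes, so both are at most $1$. It follows that $\|\nabla q_i\|^2\le4C$, and that the off-diagonal blocks of $\nabla^2q_i$ have total squared Frobenius norm at most $8C^2$. The diagonal blocks have norms at most $2\|\nabla^2\chi_k\|$. This proves the claim for $b_i$.

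Suppose that $c_t(y)\ge1/4$ for $k$ indices $t$. Summing over them and using admissibility gives $k/4\le\|\sum s^t\|/\sqrt m\le\sqrt{k+k^2/32}$. Therefore
\begin{equation}\label{few}
\#\{t:\,c_t(y)\ge1/4\}\le32\qquad\text{for every }y.
\end{equation}
Near any point, $H$ is thus a block-separable function plus at most $32$ products $\gamma(c_t)(\nu(u_t-e_t)-\nu(u_t))$. Both factors are at most $1$ in absolute value and have bounded first and second derivatives. This proves the claim for $H$.
\end{proof}

\subsection{About stationarity}
The second property is that small subgradients occur only at the end of the chain.

\begin{proposition}\label{prop:stat}
For an admissible secret, $\dist(0,\partial F(x))\le1/5$ implies $d_K<1/8$.
\end{proposition}
\begin{proof}
Let $g\in\partial F(x)$ satisfy $\|g\|\le1/5$. Then $g=\nabla H+\frac Am\sum_i\theta_i\nabla b_i$, where $|\theta_i|\le1$, with equality whenever $b_i(x)\ne0$.

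The $y$-block of $g$ is $\nabla_yH+A\theta/\sqrt m$. Since $\|\nabla c_t\|\le1$, inequality~\eqref{few} gives $\|\nabla_yH\|\le32\|\gamma'\|_\infty$. By the choice of $A$, we get $\|\theta\|^2\le m/16$. Thus $\sqrt m\,y_i=q_i(x)$ for all but at most $m/16$ indices $i$.

With $\gamma_t=\gamma(c_t(y))$, the $u_t$-block of $g$ is
\begin{equation}\label{block}
B\,\nabla_{u_t}\omega(d_t)+(1-\gamma_t)\nabla\nu(u_t)+\gamma_t\nabla\nu(u_t-e_t)-\frac Am\sum_i\theta_i\nabla_{u_t}q_i .
\end{equation}
If $d_t\in[1/8,1/4]$, then by~\eqref{dq} its norm is at least $B-1-2A\|\chi'\|_\infty=1$, which is impossible. So every $\chi_t$ is locally constant and equal to $0$ or $1$. Let $t-1$ be the last index with $\chi_{t-1}=1$. Then $q=s^t$ near $x$.

Suppose that $t\le K$. Then $d_t>1/4$ and $c_t(y)\ge\frac{15}{16}\sin1-\frac1{16}>\frac12$, so $\gamma_t=1$. Only the first and third terms of~\eqref{block} remain, and both are nonnegative multiples of $u_t-e_t$. The third has norm at least $1/\sqrt{17}>1/5$, a contradiction. Hence $t=K+1$, which gives $d_K<1/8$.
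\end{proof}

\subsection{About information}
The third property is that each link costs a number of queries proportional to $m$.

\begin{proposition}\label{prop:info}
There is an absolute constant $C_2$ with the following property. Let $m\ge C_2\log(2K)$, and consider a randomized algorithm that queries the functions $H,b_1,\dots,b_m$. For some admissible secret, with probability at least $1/2$, its first $K\lfloor m/16\rfloor$ query points all satisfy $d_K>1/2$.
\end{proposition}
\begin{proof}
Draw all the $e_t$ and $s^t$ independently and uniformly. Divide the queries into $K$ phases of length $\lfloor m/16\rfloor$. Consider a modified run in which the answers in phase $t$ are computed after replacing $\chi_k$ by $0$, $\omega(d_k)$ by $1$, and $\gamma(c_k)$ by $0$, for all $k\ge t$. Such an answer depends only on $e_1,\dots,e_{t-1}$, on $s^1,\dots,s^{t-1}$, and, if $b_i$ is queried, on the single sign $s^t_i$.

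Fix $k$ and a query of the modified run in a phase $t\le k$. The query point is independent of $e_k$. Distinct basis vectors are at distance $\sqrt2$, so $d_k\le1/2$ has probability at most $1/n_0$. At most $m/16$ signs of $s^k$ have been used before this query, and conditionally on the past the others are independent and uniform. By Hoeffding's inequality, $c_k(y)\ge1/4$ has probability at most $\exp(-(3/16)^2m/2)\le\exp(-m/64)$. By the same inequality, the secret is inadmissible with probability at most $K^2\exp(-m/2048)$.

The probability that any of these events occurs is at most
\[
mK^2\big(1/n_0+\exp(-m/64)\big)+K^2\exp(-m/2048),
\]
which is below $1/2$ for large $C_2$. If none occurs, the modified functions agree with the true ones near each query point. By induction, the true run then equals the modified run, and all its points satisfy $d_K>1/2$. Averaging over the secret completes the proof.
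\end{proof}

After rescaling, the three propositions give the lower bound. We regard the output of an algorithm as its last query point.

\begin{theorem}[Lower bound in the non-convex case]\label{thm:nonconvex}
Let $\phi$ be the hinge loss or the $L_1$ loss. There is an absolute constant $C$ such that the following holds whenever
\[
L\Delta\ge C\eps^2,\qquad G^2\ge CL\Delta,\qquad N\ge C\log(L\Delta/\eps^2).
\]
For every randomized algorithm, there is an instance of~\eqref{p1} whose inner functions are $G$-Lipschitz with $L$-Lipschitz gradients, and whose objective satisfies $f(0)-\inf f\le\Delta$, such that with probability at least $1/2$ none of the first
\[
\frac1C\,\min\Big\{N,\frac{G^2}{\eps^2}\Big\}\frac{L\Delta}{\eps^2}
\]
query points is nearly $\eps$-stationary.
\end{theorem}
\begin{proof}
For a small absolute constant $c\le1/3$, let $K=\lfloor cL\Delta/\eps^2\rfloor$ and $m=\lfloor c\min\{N,G^2/\eps^2\}\rfloor$. If $C$ is large in terms of $c$, then $K\ge1$ and $m\ge\max\{16,C_2\log(2K)\}$.

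List $m$ copies of $H$ and the $2m$ functions $\pm Ab_i$. For the $L_1$ loss, use $\pm Ab_i/2$ instead. Repeat the list $p=\lfloor N/(3m)\rfloor$ times, multiply each entry by $N/(pm)\le6$, and pad with zero functions. Since $H\ge0$, this gives $\psi^0_1,\dots,\psi^0_N$ with $\frac1N\sum_j\phi(\psi_j^0)=F$.

Put $C_3=6AC_1$, $\alpha=5C_3\eps/L$, and $\psi_j(x)=5\eps\alpha\,\psi^0_j(x/\alpha)$. By Proposition~\ref{prop:curv}, for an admissible secret each $\nabla\psi_j$ is $L$-Lipschitz. For small $c$ we also have
\[
\|\nabla\psi_j\|\le5\eps C_3(\sqrt m+\sqrt K)\le G,\qquad f(0)-\inf f\le\frac{25C_3\eps^2}{L}\big((1+B)K+A\big)\le\Delta .
\]
Moreover, $\partial f(x)=5\eps\,\partial F(x/\alpha)$ and $\eps/L\le\alpha/4$. By Proposition~\ref{prop:stat}, if $x$ is nearly $\eps$-stationary, then $d_K<3/8$ at $x/\alpha$. A query to $\psi_j$ can be simulated by one query to $H$ or to some $b_i$. Proposition~\ref{prop:info} thus shows that, with probability at least $1/2$, no such point is among the first $K\lfloor m/16\rfloor$ queries. This is at least the stated number when $C$ is large.
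\end{proof}

The prox-linear method finds a nearly $\eps$-stationary point with $\Oc(NL\Delta/\eps^2)$ queries~\cite{DP}. The stochastic subgradient method does so with $\Oc(G^2L\Delta/\eps^4)$ queries, for any fixed success probability below one~\cite{DD}. Theorem~\ref{thm:nonconvex} is therefore tight up to a constant factor. A finite sum is a particular expectation, so the order $\eps^{-4}$ is also optimal for $\mathbb{E}[\phi(\psi(x,\xi))]$, even when samples can be reused at will.

\section{Particular convex compositional cases}\label{sec:cases}
We list the main outer functions that satisfy Assumption~\ref{as:outer}. In each case, convex inner functions give the bound~\eqref{main}.

\paragraph{Averages of losses and losses of averages.}
If $\phi$ is convex, nondecreasing, and $1$-Lipschitz, then both $\frac1N\sum_i\phi(y_i)$ and $\phi(\frac1N\sum_iy_i)$ qualify. These are the finite-sum forms of the two problems in~\cite{GTV}. For the average hinge loss,~\eqref{smooth} is explicit:
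\[
\tPhi(y,\mu)=\frac1N\sum_{i=1}^N\tilde\phi(y_i+\mu\log N,\mu),\qquad
\tilde\phi(t,\mu)=\begin{cases}\mu\exp(t/\mu),&t\le0,\\ t+\mu,&t>0.\end{cases}
\]
The $L_1$ loss is not monotone. With general nonlinear inner functions it falls under Theorem~\ref{thm:nonconvex}.

\paragraph{Risk measures.}
For any nonempty closed convex set $U$ of probability vectors, $\Phi(y)=\max_{\lambda\in U}\ip\lambda y$ qualifies. This includes the maximal loss, spectral risk measures, and distributionally robust objectives supported on the sample. The constraints $\lambda_i\le1/(\beta N)$ give the CVaR at level $\beta$, and the bound~\eqref{main} does not depend on $\beta$.

\paragraph{Many smooth constraints.}
Consider minimizing an average $f_0$ of some of the $\psi_i$, subject to the others being nonpositive. Let $f_0^*$ be the optimal value and let $V(x)\ge0$ be the largest constraint violation. Suppose that there is a Lagrange multiplier with $\ell_1$ norm at most $Y$, so that $f_0+YV\ge f_0^*$ on $\X$. Any $\eps$-minimizer of $f_0+(Y+1)V$ then satisfies $f_0\le f_0^*+\eps$ and $V\le\eps$. After division by $Y+2$, this penalty function has the form~\eqref{p2}. Hence~\eqref{main} holds with $\kappa=(Y+2)LR^2/\eps$.

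\section{Conclusions and future work}
Whether variance reduction accelerates a smoothing method depends on the inner functions. When they are convex and the outer function is monotone, the curvature created by smoothing can be confined to a term that needs no further queries. With $\mu_k$ proportional to $k^{-3}$, this gives the optimal complexity $N\kappa^{1/3}+\sqrt{N\kappa}$, up to logarithmic factors. When they are non-convex, no method improves in the worst case on the two classical methods that use no variance reduction.

Two questions remain. First, for the average hinge loss with $\kappa<N^3$, the upper and lower bounds differ by a factor of up to $N^{1/3}$. Second, we have counted only queries. Each proximal step in Lemma~\ref{lem:vr} solves a convex problem on the stored linearization, so the method is aimed at inner functions that are expensive to evaluate. Our constants are not optimized, and an implementation with low arithmetic cost is left for future work.

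\appendix
\section{Rate in the strongly convex case}\label{app}
Restarts give a linear rate under quadratic growth, which holds in particular when $f$ is strongly convex. Let $\X_*$ be the set of minimizers.

\begin{theorem}
Let Assumptions~\ref{as: outer placeholder}\end{theorem}
\end{document}
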